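# Source-Level Learning for Dynamic Probabilistic Maximum Coverage: Tight Regret Below the Number of Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the probabilistic maximum coverage bandit with general feedback (PMC-G). In each round, a learner selects at most $K$ available sources from $L$ to cover targets in $V$, and $m\approx|L||V|$ means are unknown. Dai et al. bound the $(1-1/e)$-approximate regret by $O(m|V|\log K\log T/\Delta)$, where $\Delta$ is a suboptimality gap. We prove that, under semi-bandit or probabilistic feedback, the minimax regret is $\tilde\Theta(|L||V|/K+|L|)$ whenever $T\ge|L|\ge64K$, and we attain it in polynomial time. This rate involves no gap and no minimum triggering probability. It decreases with $K$, and it can be polynomially smaller than the number of unknown means. For more general triggered feedback, including cascades, a second algorithm has regret $O(m\log T)$, which is also tight.**

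***Index Terms*—Probabilistic maximum coverage, combinatorial bandit, approximation regret, minimax rate**

## I. Introduction

The probabilistic maximum coverage (PMC) problem is posed on a bipartite graph $G=(L,V,E)$. A selected source $u\in L$ reaches a target $v\in V$ with probability $\mu_{uv}$, and a reached target pays $w_v$ on average. The task is to select at most $K$ sources with the largest expected payment. In content delivery, for example, the sources are mirror servers and the targets are users. In the PMC bandit [1], the parameters must be learned over $T$ rounds of play.

### A. Dependence on the Budget and on the Number of Arms

A line of work [2]–[6] has reduced the dependence of the regret on $K$ from linear to logarithmic. Dai et al. [6] treat the dynamic PMC-G model, which has $m$ base arms, changing action sets and triggered observations. Their main theorem bounds the $(1-1/e)$-approximate regret of the VACUCB algorithm by

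$$O\Big(\sum_{i\in[m]}\Big(\frac{|V|\log K}{\Delta_i^{\min}}+\log\frac{K}{\Delta_i^{\min}}\Big)\log T\Big),\tag{1}$$

where $\Delta_i^{\min}$ is the smallest positive gap of an action that can trigger arm $i$. Their gap-free bound has leading term $\tilde O(\sqrt{m|V|T})$. For independent arms, their ABCUCB algorithm removes $\log K$ from the leading term but pays a factor $1/p^*$, where $p^*$ is a minimum triggering probability. They leave the removal of $p^*$ open.

All these bounds pay separately for every edge. We show that this is unnecessary.

### B. Our Contributions

**(1) Algorithm Design.** Our main algorithm, SLUCB, gives one exploration bonus to each source and none to individual edges. A second algorithm, DOUCB, handles feedback that hides some edges of a selected source.

**(2) Theoretical Analysis.** SLUCB has regret $O(|L||V|/K)+\tilde O(|L|+|V|)$, where $\tilde O$ hides powers of $\log(|L||V|T)$. DOUCB has regret $O(m\log T)$.

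**(3) Lower Bounds.** We show that the first rate is optimal up to logarithms and the second up to a constant, even among learners with unlimited computation.

**TABLE I:** Regret on the complete graph, with $\Delta=\min_i\Delta_i^{\min}$.

| Result | Feedback | Regret |
|---|---|---|
| CUCB [2] | triggered | $O(mK\lvert V\rvert\log T/\Delta)$ |
| VACUCB [6] | triggered | $O(m\lvert V\rvert\log K\log T/\Delta)$ |
| ABCUCB [6] | triggered, independent arms | $O(m\lvert V\rvert(\log T+K)/(p^*\Delta))$ |
| **Theorem 1** | semi-bandit, probabilistic | $O(m/K)+\tilde O(\lvert L\rvert+\lvert V\rvert)$ |
| **Theorem 2** | triggered | $O(m\log T)$ |
| **Theorem 3** | semi-bandit | $\Omega(m/K+\lvert L\rvert)$ |

## II. System Model

We use the PMC-G model of [6]. The $m$ base arms are the edges, together with the targets if their weights are unknown. Outcomes are Bernoulli and i.i.d. across rounds, with means $\mu_{uv}$ and $\mu_v=w_v$. We put $\mu_{uv}=0$ for non-edges and let $d_v\ge1$ be the degree of $v$.

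Edge outcomes are mutually independent and independent of the vector of target outcomes. Target outcomes may depend on each other. The expected reward of $S\subseteq L$ is

$$r(S)=r(S;\boldsymbol\mu)=\sum_{v}w_vq_v(S),\qquad q_v(S)=1-\prod_{u\in S}(1-\mu_{uv}).\tag{2}$$

In round $t$, the learner is shown an action set $\mathcal S_t$ and plays $S_t\in\mathcal S_t$. The sequence $(\mathcal S_t)$ is arbitrary and unknown to the learner, but it is fixed before play. Exogenous random availability is covered by conditioning on it.

Let $S_t^*$ maximize $r$ on $\mathcal S_t$, and write $r_t^*=r(S_t^*)$, $r^*=\max_tr_t^*\le|V|$ and $\alpha=1-1/e$. The regret is that of [6, Eq. (3)]:

$$Reg(T)=\mathbb E\sum_{t=1}^T\big(\alpha r_t^*-r(S_t)\big).\tag{3}$$

Achieving any larger constant ratio is NP-hard even with known parameters [7]. The basic action sets are *volatile budgets*,

$$\mathcal S_t=\{S\subseteq L_t:|S|\le K\},\tag{4}$$

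where $L_t\subseteq L$ contains the available sources.

**Row feedback.** The learner sees all edges of each selected source. If weights are unknown, it also sees the outcome of each covered target. This comprises the semi-bandit and probabilistic feedback of [6].

**Triggered feedback.** Given the past and the action $S$, arm $i$ is observed with probability $p_i^S$, independently of its own outcome. We require only

$$p^S_{uv}\ge\prod_{u'\in S\setminus\{u\}}(1-\mu_{u'v})\quad(u\in S),\qquad p_v^S\ge q_v(S).\tag{5}$$

This includes row feedback and the cascading feedback of [6].

## III. Algorithm Design

### A. Source-Level UCB (SLUCB) for Row Feedback

Set $\eta=1/80$, $N_0=2^{18}$ and $\ell=3\ln(3|L||V|T)$. The constants are not optimized.

*Sources.* A source that has been played $n_u$ times is *cold* if $n_u<2N_0$ and *warm* otherwise. Group its plays into consecutive pairs. On each pair, edge $uv$ scores $1$ for two successes, $0$ for two failures and $(1-\eta)/2$ otherwise. The mean score is $\mu_{uv}-\eta\mu_{uv}(1-\mu_{uv})$, so variance is penalized.

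For a warm source, let $N_u$ be the largest power of two with $2N_u\le n_u$. Let $\theta_{uv}$ be the average of the first $N_u$ scores. Define the bonus of $u$ and the empirical load of $v$ under a fractional action $x$ by

$$b_u=\frac{2\ell}{\eta N_u},\qquad\hat a_v(x)=\sum_ux_u\theta_{uv}.$$

*Targets.* Suppose $v$ has been covered $n_v$ times, with average outcome $\hat w_v$. Let $[\underline w_v,\bar w_v]$ be the convex hull of

$$\big\{\xi\in[0,1]:|\hat w_v-\xi|\le\sqrt{2\xi\ell/n_v}+\ell/n_v\big\}.\tag{6}$$

Use $[0,1]$ if $n_v=0$, and $\{w_v\}$ if the weight is known. The *price* $\gamma_v(a)$ of $v$ at load $a$ is given by

$$g(a)=\frac{(2-a)_+}{e},\quad\omega_v(a)=\bar w_v-(\bar w_v-\underline w_v)\min\{1,a\},\quad\gamma_v(a)=\omega_v(a)g(a).\tag{7}$$

The price is optimistic at low load and pessimistic at high load.

**Algorithm 1 (SLUCB).** In round $t$:

1. Let $C_t$ contain the first $K$ cold sources of $L_t$ in a fixed order, or all of them if there are fewer.
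2. Let $\mathcal P_t$ be the set of $x\in[0,1]^L$ supported on the warm sources of $L_t$ with $\sum_ux_u\le K-|C_t|$. Find $x\in\mathcal P_t$ such that, for all $x'\in\mathcal P_t$,
$$\sum_v\gamma_v(\hat a_v(x))\big(\hat a_v(x')-\hat a_v(x)\big)+b\cdot(x'-x)\le1/T.\tag{8}$$
3. Round $x$ by dependent rounding [8] (Fact 5 in Appendix A). Play the resulting set together with $C_t$.

Each $\gamma_v$ is nonincreasing and $2$-Lipschitz. Thus (8) is the approximate first-order optimality condition for the smooth concave function $b\cdot x+\sum_v\int_0^{\hat a_v(x)}\gamma_v$. The Frank–Wolfe method reaches it in $O(|V|K^2T)$ iterations [9, Theorem 2], so SLUCB runs in polynomial time.

### B. Discounted-Odds UCB (DOUCB) for Triggered Feedback

Here $\mathcal S_t$ may be the independent sets of any matroid, which includes (4). Put $k_i=1$ for an edge, $k_v=d_v$ for a target, and $\epsilon_i=1/(20k_i)$. If arm $i$ has shown $h_i$ successes in $n_i$ observations, set

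$$U_i=\min\Big\{1,\frac{h_i+1+1/\epsilon_i}{n_i}\Big\},\qquad\theta_i=\frac{U_i}{1+\epsilon_i(1-U_i)}.\tag{9}$$

Take $U_i=1$ if $n_i=0$, and $\theta_v=w_v$ for a known weight. Define

$$f_d(z)=1-(1-z/d)^d,\qquad H(x)=\sum_v\theta_vf_{d_v}\Big(\sum_{u:uv\in E}x_u\theta_{uv}\Big).$$

**Algorithm 2 (DOUCB).** In round $t$:

1. Maximize the concave function $H$ to within $1/T$ over the base polytope of $\mathcal S_t$.
2. Apply pipage rounding to $F(x)=\sum_v\theta_v\big(1-\prod_{u:uv\in E}(1-x_u\theta_{uv})\big)$, and play the resulting base.

Pipage rounding finds, in polynomial time, a base at which the multilinear extension $F$ is no smaller [10], [11]. By the AM–GM inequality, $F\ge H$. Since $H$ is monotone,

$$r(S_t;\boldsymbol\theta)\ge H(\mathbf 1_{S_t^*})-1/T.\tag{10}$$

## IV. Performance Analysis

This section states the results and the lemmas behind them. The proofs are in the Appendix.

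### A. Analysis Preliminaries

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Put

$$\psi(\xi)=\xi-2\eta\xi(1-\xi),\qquad\kappa=\frac4{\eta N_0}<\frac1{800},\qquad\chi(\beta,\pi)=\frac{(\beta-\pi)^2}{\pi},$$

with $\chi(0,0)=0$ and $\chi(\beta,0)=\infty$ for $\beta>0$.

**Definition 1 (Stacks).** Under row feedback, draw in advance a stack $Z_u$ of $T$ independent rows of edge outcomes for each source $u$. The $j$th play of $u$ reveals the $j$th row. This leaves the law of the interaction unchanged. Let $\mathcal N$ contain the powers of two in $[N_0,T/2]$. For $N\in\mathcal N$, let $\theta_{uv}(N)$ be the average of the first $N$ scores of edge $uv$.

**Definition 2 (Weight accuracy).** Let $\delta_v=\min\{1,128\ell/M_v\}$, where $M_v$ is the largest power of two not exceeding $n_v$. Put $\delta_v=1$ if $n_v=0$, and $\delta_v=0$ if $w_v$ is known.

### B. Performance Guarantee of SLUCB

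#### 1) Main Result

**Theorem 1.** *Under row feedback and volatile budgets, SLUCB satisfies*

$$Reg(T)\le\mathbb E\sum_{t=1}^T\big(\alpha r_t^*-\mathbb E_tr(S_t)\big)_+=O\Big(\frac{|L|\,r^*}{K}+|L|\ell^2+|V|\ell^3\Big).$$

*The last term is absent when the weights are known.*

#### 2) Proof Analysis

The ratio $\alpha$ leaves no constant margin with which to absorb estimation errors. However, the inequality that certifies this ratio is tight only when the load of each target equals its coverage probability under the comparator, and both are $0$ or $1$. The following property measures the surplus $\Gamma$ elsewhere. Here $c$ represents coverage by cold sources, and $q$ coverage by the warm part of the comparator.

**Property 1 (Robust Coverage Certificate).** *Let $a\in[0,2]$ and $c,q\in[0,1]$. Put*

$$s=1-(1-c)(1-q),\qquad\bar a=\min\{1,a\},\qquad\Gamma=(1-s)a+s(1-a)^2.$$

*Suppose $0\le\underline w\le w\le\bar w\le1$ and $\bar w-\underline w\le\sqrt{w\delta}+\delta$. Define $\omega,\gamma$ by (7), and let $\beta=\min\{w,\omega(a)\}g(a)$. Then $(a-s)^2\le2\Gamma$ and*

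$$w\big(1-(1-c)e^{-a}\big)+\beta\psi(q)-\gamma(a)a\ge\alpha ws+\frac{w\Gamma}{40}-80\delta\bar a,\tag{11}$$

$$\chi\big(\beta,wg(s)\big)\le2w\Gamma+12\delta\bar a.\tag{12}$$

The prices are computed from the same data as the edge estimates. A union bound over all price vectors would cost order $|V|$ per source. The next lemma charges instead for the distance from the prices to a reference vector. By (12), the surplus pays for this distance.

**Lemma 1 (Localized Deviation).** *Let $\mathcal E$ be a random variable with at most $Q$ values, which may depend arbitrarily on the stacks. There are random variables $\lambda_u\ge0$ with $\sum_u\mathbb E\lambda_u\le\ln Q+|L|$, all zero if $\mathcal E$ is constant, for which the following holds.*

*Let $\pi\in[0,1]^V$ be a function of $\mathcal E$. Fix one of the choices $D_{uv}(N)=\theta_{uv}(N)-\mu_{uv}$ and $D_{uv}(N)=\psi(\mu_{uv})-\theta_{uv}(N)$. With probability at least $1-2|L|Te^{-\ell}$, simultaneously for all $x\in[0,1]^L$, $\beta\in[0,1]^V$ and $N_u\in\mathcal N$,*

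$$\sum_{u,v}x_u\beta_vD_{uv}(N_u)\le\sum_ux_u\frac{2(\ell+\lambda_u)}{\eta N_u}+\kappa\sum_v\chi(\beta_v,\pi_v).\tag{13}$$

From now on, $\lambda_u$ refers to the choice $\mathcal E=(\delta_{t,v})_{t\le T,v\in V}$, the whole trajectory of weight accuracies.

**Lemma 2 (Regret Decomposition).** *For each round $t$, with probability at least $1-(6|L|+2|V|)Te^{-\ell}$,*

$$\alpha r_t^*-\mathbb E_tr(S_t)\le\frac{|C_t|r^*}{K}+\frac1T+\frac{166}{\eta}\sum_{u\text{ warm}}x_{t,u}\frac{\ell+\lambda_u}{N_{t,u}}+324\sum_v\delta_{t,v}\,\mathbb E_tq_v(S_t).\tag{14}$$

No sum over edges remains in (14). Summing it over rounds gives Theorem 1.

#### 3) Discussions

Since $r^*\le|V|\le|L||V|/K$, the regret is $\tilde O(|L||V|/K+|L|)$. On a complete graph with gaps of order $\Delta$, this improves (1) by a factor $\min\{K,|V|\}\cdot|V|/\Delta$, up to logarithms. In the gap-free comparison, $\sqrt T$ becomes polylogarithmic. The target arms are probabilistically triggered, yet $p^*$ does not appear. The theorem bounds positive parts, so it does not rely on good rounds cancelling bad ones.

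The bound (1) also holds for black-box oracles. Theorem 1 uses the structure (4), action sets fixed before play, and its own optimization step.

### C. Performance Guarantee of DOUCB

#### 1) Main Result

**Theorem 2.** *Under triggered feedback and matroid action sets, DOUCB satisfies $Reg(T)\le100\,m\ln(eT)$.*

#### 2) Proof Analysis

The relaxation gives each edge a surplus proportional to its variance, and this covers the expected shortfall of its index.

**Property 2 (Variance Surplus).** *Let $k\le d$ and $0\le y_j\le\mu_j\le1$ for $j\in[k]$. Put $\Pi_j=\prod_{l<j}(1-\mu_l)$ and $\zeta_j=(1-\mu_j+1/d)/6$. Then*

$$f_d\Big(\sum_jy_j\Big)\ge\alpha\sum_j\Pi_jy_j(1+\zeta_j).$$

**Lemma 3 (Index Bounds).** *For each arm $i$ there are random variables $B_i,Y_i\ge0$ with $\mathbb EB_i\le(1-\mu_i)/(8k_i)$ and $\mathbb EY_i\le45k_i$ such that, in every round, $\theta_i\ge\mu_ie^{-B_i}$ and, if $n_i\ge1$, $\theta_i\le\mu_i+Y_i/n_i$.*

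#### 3) Discussions

A finite gap is at most $|V|$. So when all gaps are finite, (1) has order at least $m\log K\log T$, and it diverges as the gaps shrink. Theorem 2 removes $|V|$, $K$ and the gaps under all three feedback models of [6].

### D. Lower Bounds

**Theorem 3.** *Let $T\ge|L|\ge64K$ and $0<R\le|V|$. Consider the complete graph with known weights, row feedback and volatile budgets. For every learner:*

1. *some instance with $r^*=R$ has $Reg(T)\ge|L|R/(32K)$;*
2. *some instance has $Reg(T)=\Omega\big(|L|\min\{|L|/K,\log(2T/|L|)\}\big)$.*

Theorems 1 and 3 give the minimax rate $\tilde\Theta(|L||V|/K+|L|)$. If $|V|\ge K\ell^2$ and $|L|\ge K\ell^3$, the rate is $\Theta(|L||V|/K)$, with no logarithmic loss. Taking $|V|=1$ shows that Theorem 2 is tight for $m^2\le T\le2^{m/K}$.

The lower bound $\Omega(|L||V|^2\log T/\Delta)$ of [3], [12] is consistent with these results. It concerns regret against the exact optimum, with outcomes correlated across targets.

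## V. Applications for PMC-G

We specialize the guarantees to the three applications of [6]. We report no experiments.

### A. Mobile Crowdsensing

Participants are sources, and locations are targets with known weights. The feedback is semi-bandit. Theorem 1 gives $O(|L|r^*/K+|L|\ell^2)$ for every participation schedule.

### B. Online Content Delivery

Servers are sources, and a user's consumption is seen only after a successful delivery. This is row feedback with unknown weights. Theorem 1 gives $\tilde O(|L||V|/K+|L|)$, even when users' consumption is correlated.

### C. Dynamic Channel Allocation

Take the channel–user pairs as sources. Allocations of at most $K$ pairs that use each channel at most once form a matroid, and cascading feedback satisfies (5). The edges of one channel share one arm. A feasible action uses that arm at most once, so the proof of Theorem 2 applies unchanged. It gives $O(m\log T)$, where $m$ is the number of channels.

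## VI. Related Work

The PMC bandit originates in [1], and [2] introduced smoothness modulated by triggering probabilities. Variance-aware indices were developed for it in [3]–[5]. The closest work is [6], whose model and regret we use.

Approximation regret can be much smaller than $\sqrt T$. Quinn and Aggarwal [13], improving on [14], obtain $(1-1/e)$-regret $O((|L|-K)K^3)$ for a fixed cardinality constraint and adversarial monotone submodular rewards in $[0,1]$, observing only the total reward. They spend the margin between $1-(1-1/K)^K$ and $1-1/e$. In our scale their bound is $O(|L||V|K^3)$, and it does not cover changing action sets. Theorem 1 does not use this margin. Theorem 2 uses its analogue for degrees, due to [10], only for the target weights.

Optimizing an auxiliary potential is the idea of non-oblivious local search [15], and concave relaxations of stochastic coverage appear in [16]. Our treatment of cold sources requires a solution that stays good when unseen sources are added. This requirement was studied in consistent submodular maximization [17]. In that setting, [18] certifies $1-1/e$ for coverage by the gradient of the Poisson extension. Property 1 adds a quantitative surplus and tolerance to estimation errors.

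Lemma 1 combines the localized PAC-Bayesian method [19] with information-theoretic control of adaptive bias [20]. Paying for the expected shortfall of an index, as Theorem 2 does, follows the analysis of MOSS [21].

## VII. Conclusion

Under semi-bandit or probabilistic feedback, the minimax $(1-1/e)$-regret of dynamic PMC-G is $\tilde\Theta(|L||V|/K+|L|)$, and it is attainable in polynomial time. It remains open whether the same rate holds under cascading feedback on general graphs, or when availability reacts to the learner. Reducing the large constant $N_0$ would be needed for practical use.

## References

[1] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," *ICML*, 2013.

[2] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," *NeurIPS*, 2017.

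[3] N. Merlis and S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," *COLT*, 2019.

[4] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen, "Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms," *NeurIPS*, 2022.

[5] X. Liu, J. Zuo, H. Xie, C. Joe-Wong, and J. C. S. Lui, "Variance-adaptive algorithm for probabilistic maximum coverage bandits with general feedback," *INFOCOM*, 2023.

[6] X. Dai, X. Liu, J. Zuo, H. Xie, C. Joe-Wong, and J. C. S. Lui, "Variance-aware bandit framework for dynamic probabilistic maximum coverage problem with triggered or self-reliant arms," *IEEE Trans. Networking*, 2025.

[7] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[8] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," *FOCS*, 2001.

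[9] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[10] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

[11] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[12] N. Merlis and S. Mannor, "Tight lower bounds for combinatorial multi-armed bandits," *COLT*, 2020.

[13] C. J. Quinn and V. Aggarwal, "Approximation regret for combinatorial bandits via feasible linearizations," arXiv:2612.26992, 2026.

[14] I. Nikolaou and E. Terzi, "Efficient online submodular maximization with bandit feedback," arXiv:2611.11808, 2026.

[15] Y. Filmus and J. Ward, "The power of local search: Maximum coverage over a matroid," *STACS*, 2012.

[16] M. R. Karimi, M. Lucic, H. Hassani, and A. Krause, "Stochastic submodular maximization: The case of coverage functions," *NeurIPS*, 2017.

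[17] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam, "The cost of consistency: Submodular maximization with constant recourse," *STOC*, 2025.

[18] S. Fu, Q. Zhang, and D. Tao, "A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse," arXiv:2609.09986, 2026.

[19] O. Catoni, *PAC-Bayesian Supervised Classification*. IMS, 2007.

[20] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[21] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

## Appendix

### A. Facts

**Fact 1.** For $\xi\le1$, $e^\xi\le1+\xi+(e-2)\xi^2$.

**Fact 2.** For distributions $\rho,\rho_0$ on a finite set, $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\rho_0)+\ln\mathbb E_{\rho_0}e^f$. For Bernoulli distributions, $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

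**Fact 3.** By Ville's inequality, a nonnegative supermartingale starting at $1$ ever reaches $\xi$ with probability at most $1/\xi$. In particular, an adapted sequence $X_t\in[0,1]$ satisfies $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\ell$ with probability at least $1-e^{-\ell}$, because $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$.

**Fact 4.** With probability at least $1-2|V|Te^{-\ell}$, in all rounds and for all $v$,

$$w_v\in[\underline w_v,\bar w_v],\qquad\bar w_v-\underline w_v\le\sqrt{w_v\delta_v}+\delta_v.$$

*Proof.* Whether $v$ is covered is independent of its outcome, so its observations are i.i.d. Bernstein's inequality and a union bound over $v$ and $n_v$ place $w_v$ in the set (6). Put $k=\ell/n_v$. Every $\xi$ in that set then satisfies

$$|\xi-w_v|\le\sqrt{2w_vk}+\sqrt{2\xi k}+2k\le2\sqrt{2w_vk}+\tfrac12|\xi-w_v|+3k.$$

Hence the interval has length at most $\min\{1,\sqrt{128w_vk}+12k\}$. ∎

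**Fact 5.** Step 3 of SLUCB gives a feasible action that contains each warm source $u$ with probability $x_u$. With $z_v=\sum_ux_u\mu_{uv}$,

$$\mathbb E_tq_v(S_t)\ge1-(1-q_v(C_t))e^{-z_v}.$$

*Proof.* While two coordinates are fractional, dependent rounding makes a mean-zero random transfer between them that renders one integral. A last fractional coordinate is rounded without bias. This preserves the marginals and respects the integer budget. The function $\prod_u(1-x_u\mu_{uv})$ is concave along every move, so its expectation does not increase. Initially it is at most $e^{-z_v}$. ∎

### B. Proof of Property 1

Write $g=g(a)\le2/e$, $\omega=\omega(a)$ and $P=1-(1-c)e^{-a}$. Since $2a\ge a^2$,

$$2\Gamma\ge(1-s)a^2+s(1-a)^2=(a-s)^2+s(1-s).\tag{15}$$

*Exact parameters.* The function $\Lambda(c,q)=P+g\cdot(q-a)-\alpha s$ is affine in each argument. We bound it at the four corners.

From $1-e^{-a}\ge a-a^2/2$ and $1-e^{-a}\ge a(1-e^{-2})/2$,

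$$\Lambda(0,0)=1-e^{-a}-\tfrac2e(a-a^2/2)\ge(1-\tfrac2e)(1-e^{-a})\ge a/10.$$

With $\xi=1-a$, Fact 1 gives

$$\Lambda(0,1)=(1+\xi+\xi^2-e^\xi)/e\ge(3-e)\xi^2/e\ge\xi^2/10.$$

Also $\Lambda(1,0)=\xi^2/e$ and $\Lambda(1,1)=\xi^2/e+g$. The corner $(0,0)$ has interpolation weight $1-s$, so

$$\Lambda(c,q)\ge\Gamma/10+cqg.$$

*Variance penalty.* By (15),

$$q(1-q)\le(1-c)q(1-q)+cq\le s(1-s)+cq\le2\Gamma+cq.$$

Replacing $q$ by $\psi(q)$ in the term $g\cdot(q-a)$ therefore costs at most $\Gamma/20+cqg$. Hence

$$P+g\cdot(\psi(q)-a)\ge\alpha s+\Gamma/20.\tag{16}$$

*Uncertain weights.* Put $I=\bar w-\underline w$. Then $w-\omega\le\min\{w,I\bar a\}$ and $\omega-w\le I(1-\bar a)$. If $\delta\le w$ then $I\le2\sqrt{w\delta}$, and otherwise $I\le2\delta$. In both cases,

$$(w-\omega)_+^2\le4w\delta\bar a.\tag{17}$$

Let $J=wg\cdot(\psi(q)-a)-(\beta\psi(q)-\gamma(a)a)$.

- If $\omega\le w$, then $J=(w-\omega)g\cdot(\psi(q)-a)$. Since $\psi(q)\le s$, (15) and (17) give $J\le\sqrt{8w\Gamma\delta\bar a}$.
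- If $\omega>w$, then $a<1$ and $J=(\omega-w)ga\le Ia(1-a)$. Since $a(1-a)^2\le\Gamma$, we get $J\le\sqrt{w\Gamma\delta\bar a}+\delta\bar a$.

In both cases AM–GM gives $J\le w\Gamma/40+80\delta\bar a$. Together with (16), this proves (11).

The bound (12) is trivial if $w=0$. Otherwise $g(s)\ge1/e$ and $|\beta-wg(s)|\le(w|a-s|+2(w-\omega)_+)/e$. So

$$\chi(\beta,wg(s))\le\frac{2}{ew}\big(w^2(a-s)^2+4(w-\omega)_+^2\big)\le2w\Gamma+12\delta\bar a.\qquad∎$$

### C. Proof of Lemma 1

*One edge.* Let $Y\in[0,1]$ be a score of an edge with mean $\mu$, and put $\sigma^2=\mu(1-\mu)$. Its mean is $\nu=\mu-\eta\sigma^2$, and its variance is at most $\nu(1-\nu)\le(1+\eta)\sigma^2$. Fact 1 gives $\mathbb Ee^{\pm\eta(Y-\nu)}\le e^{\eta^2\sigma^2}$. Equivalently,

$$\mathbb Ee^{\eta(Y-\mu)}\le1,\qquad\mathbb Ee^{\eta(\psi(\mu)-Y)}\le1.\tag{18}$$

*One set of sources.* Fix $A\subseteq L$, $N\in\mathcal N$ and a value $k$ of $\mathcal E$. Let $B\subseteq V$ be an auxiliary random set containing each $v$ independently with probability $\pi_v(k)/2$. Define

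$$M_k(A,N)=\mathbb E_B\exp\Big(\eta N\sum_{u\in A,\,v\in B}D_{uv}(N)\Big).$$

This is a function of $(Z_u)_{u\in A}$. By (18) and the independence of edges, $\mathbb EM_k(A,N)\le1$.

*Dependence on $\mathcal E$.* Number the sources $1,\dots,|L|$. Let

$$P_u(k)=\Pr(\mathcal E=k\mid Z_1,\dots,Z_u),\qquad\varrho_u(k)=P_u(k)/P_{u-1}(k),$$

with $0/0=1$. Then $\mathbb E[\varrho_u(k)\mid Z_1,\dots,Z_{u-1}]=1$ and $P_{|L|}(k)=P_0(k)\prod_u\varrho_u(k)$. Also $\varrho_u(\mathcal E)>0$ almost surely. Conditioning on all stacks gives

$$\mathbb E\frac{M_{\mathcal E}(A,N)}{\prod_{u\in A}\varrho_u(\mathcal E)}\le\sum_kP_0(k)\,\mathbb E\Big[M_k(A,N)\prod_{u\notin A}\varrho_u(k)\Big]\le1.\tag{19}$$

For the last step, integrate out the independent stacks $Z_u$, $u\notin A$, in decreasing order of $u$. Each integration removes one factor $\varrho_u(k)$.

Set $\lambda_u=(\ln\varrho_u(\mathcal E))_+\le\ln\varrho_u(\mathcal E)+1/\varrho_u(\mathcal E)$. The calculation (19), with $M\equiv1$ and $A=\{u\}$, gives $\mathbb E[1/\varrho_u(\mathcal E)]\le1$. Moreover $\sum_u\ln\varrho_u(\mathcal E)\le-\ln P_0(\mathcal E)$, whose mean is the entropy of $\mathcal E$. Thus $\sum_u\mathbb E\lambda_u\le\ln Q+|L|$.

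*Uniformity.* Apply Markov's inequality to (19) for each nonempty $A$ and each $N$. Outside an event of probability at most $T\big((1+e^{-\ell})^{|L|}-1\big)\le2|L|Te^{-\ell}$,

$$\ln M_{\mathcal E}(A,N)\le\sum_{u\in A}(\ell+\lambda_u)\quad\text{for all }A\text{ and }N.$$

Apply Fact 2 with the product distribution that has marginals $\beta_v/2$. Since $\mathrm{kl}(\beta_v/2,\pi_v/2)\le\chi(\beta_v,\pi_v)$,

$$\sum_{u\in A}\sum_v\beta_vD_{uv}(N)\le\frac2{\eta N}\Big(\sum_{u\in A}(\ell+\lambda_u)+\sum_v\chi(\beta_v,\pi_v)\Big).$$

Average this over a random set $A$ with marginals $x_u\mathbb I\{N_u=N\}$. Then sum over $N$, using $\sum_{N\in\mathcal N}1/N\le2/N_0$. This gives (13). ∎

### D. Proof of Lemma 2

Fix $t$, write $C=C_t$ and $x=x_t$, and work on the event of Fact 4.

*A deterministic comparator.* Cold sources are played only through Step 1. Hence $C$ and the set of warm sources are determined by $L_1,\dots,L_t$. We choose a deterministic set $O$ with

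$$\mathbf 1_O\in\mathcal P_t,\qquad r(C\cup O)\ge(1-|C|/K)r_t^*.\tag{20}$$

If $|C|=K$, take $O=\emptyset$. Otherwise $C$ contains every available cold source. Order $S_t^*$ greedily, so that its marginal gains are nonincreasing by submodularity. Keep its first $K-|C|$ elements, or all if there are fewer, and remove those in $C$. The resulting set satisfies (20).

For each target, put

$$c_v=q_v(C),\quad s_v=q_v(C\cup O),\quad z_v=\sum_ux_u\mu_{uv},\quad\hat a_v=\hat a_v(x),\quad a_v=\min\{2,\hat a_v\}.$$

Let $\bar a_v,\Gamma_v,\beta_v$ be as in Property 1, with $q=q_v(O)$. Write

$$\mathsf G=\sum_vw_v\Gamma_v,\qquad\mathsf W=\sum_v\delta_v\bar a_v,\qquad\hat r=\sum_vw_v\big(1-(1-c_v)e^{-a_v}\big).$$

We apply Lemma 1 three times. The first two reference vectors are deterministic, so those applications have no $\lambda_u$ terms.

*Step 1: the comparator.* Use $D=\psi(\mu)-\theta$, the source vector $\mathbf 1_O$, the coefficients $\beta_v$ and the reference $\pi_v=w_vg(s_v)$. By (12),

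$$\sum_v\beta_v\Big(\sum_{u\in O}\psi(\mu_{uv})-\hat a_v(\mathbf 1_O)\Big)\le b\cdot\mathbf 1_O+\kappa(2\mathsf G+12\mathsf W).$$

For $\xi,\xi'\in[0,1]$ we have $\psi(\xi+\xi'-\xi\xi')\le\psi(\xi)+\psi(\xi')-(1-6\eta)\xi\xi'$. By induction, $\psi(q_v(O))\le\sum_{u\in O}\psi(\mu_{uv})$.

Now add (8) with $x'=\mathbf 1_O$. Since $\beta_v\le\gamma_v(a_v)=\gamma_v(\hat a_v)$ and $\gamma_v(\hat a_v)\hat a_v=\gamma_v(a_v)a_v$, we obtain

$$\sum_v\big(\beta_v\psi(q_v(O))-\gamma_v(a_v)a_v\big)\le b\cdot x+\frac1T+\kappa(2\mathsf G+12\mathsf W).$$

Summing (11) over $v$ therefore yields

$$\hat r\ge\alpha r(C\cup O)+\Big(\frac1{40}-2\kappa\Big)\mathsf G-81\mathsf W-b\cdot x-\frac1T.\tag{21}$$

*Step 2: the played action.* Put $w_v'=w_v(1-c_v)$ and $\mathsf Q=\sum_vw_v'(e^{-\hat a_v}-e^{-z_v})^2$. The function $\xi\ln\xi$ is $1$-strongly convex on $(0,1]$, so

$$e^{-\hat a}-e^{-z}+e^{-z}(\hat a-z)\ge\tfrac12(e^{-\hat a}-e^{-z})^2\qquad(\hat a,z\ge0).$$

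Fact 5 and $a_v\le\hat a_v$ then give

$$\mathbb E_tr(S_t)\ge\hat r+\tfrac12\mathsf Q-\sum_vw_v'e^{-z_v}(\hat a_v-z_v).$$

Apply Lemma 1 with $D=\theta-\mu$, the source vector $x$, the coefficients $w_v'e^{-z_v}$ and the reference $w_v'e^{-s_v}$.

We have $|e^{-\hat a_v}-e^{-s_v}|\le|a_v-s_v|$. For $\hat a_v\le2$ this is the Lipschitz property, and otherwise the right side is at least $1$. So the sum of the $\chi$ terms is at most $2e(\mathsf Q+2\mathsf G)\le6\mathsf Q+11\mathsf G$. Since $6\kappa\le1/2$,

$$\mathbb E_tr(S_t)\ge\hat r-b\cdot x-11\kappa\mathsf G.\tag{22}$$

*Step 3: the weight term.* Apply Lemma 1 with $D=\theta-\mu$, the source vector $x$, the coefficients $\delta_v\mathbb I\{z_v\le1\}$ and the reference $\pi_v=\delta_v$, which is a function of $\mathcal E$. The $\chi$ terms sum to $\sum_{v:z_v>1}\delta_v$. Use $\bar a_v\le\hat a_v$ when $z_v\le1$, and $\bar a_v\le1$ otherwise. This gives

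$$\mathsf W\le2\sum_v\delta_v\min\{1,z_v\}+\sum_ux_u\frac{2(\ell+\lambda_u)}{\eta N_u}.\tag{23}$$

By Fact 5, $\min\{1,z_v\}\le2(1-e^{-z_v})\le2\mathbb E_tq_v(S_t)$. Since $13\kappa\le1/40$, combining (20)–(23) proves (14). The failure probability comes from Fact 4 and the three applications of Lemma 1. ∎

### E. Proof of Theorem 1

A source has $N_u=N$ during at most $2N$ of its plays. Summing over the rounds in which $u$ is warm,

$$\sum_t\frac{\mathbb I\{u\in S_t\}}{N_{t,u}}\le2\log_2T\le\ell.$$

By Facts 3 and 5, $\sum_tx_{t,u}/N_{t,u}\le4\ell$ for all $u$, except with probability $|L|e^{-\ell}$.

This bound and (14) for all rounds hold together outside an event of probability at most $9|L||V|T^2e^{-\ell}$. The sum in the theorem never exceeds $|V|T$, so that event contributes less than $1$.

The right side of (14) is nonnegative, and $\sum_t|C_t|\le2N_0|L|$. Hence

$$\mathbb E\sum_t\big(\alpha r_t^*-\mathbb E_tr(S_t)\big)_+\le\frac{2N_0|L|r^*}{K}+2+\frac{664\ell}{\eta}\Big(|L|\ell+\sum_u\mathbb E\lambda_u\Big)+324\sum_v\mathbb E\sum_t\delta_{t,v}\mathbb I\{v\text{ is covered in round }t\}.$$

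Each inner sum in the last term is at most $1+128\ell(1+\log_2T)=O(\ell^2)$.

The trajectory $\mathcal E$ is determined by the rounds in which each $n_v$ reaches each power of two. So it has $Q\le(T+1)^{|V|(1+\log_2T)}$ possible values, and Lemma 1 gives $\sum_u\mathbb E\lambda_u\le|V|\ell^2+|L|$. This proves the bound. With known weights, all $\delta_{t,v}$ and $\lambda_u$ are zero. ∎

### F. Proof of Property 2

Let $y\in[0,1]$. The function $(1-e^{-y})/y=\int_0^1e^{-\xi y}d\xi$ is convex. Its tangent at $1$ gives

$$f_d(y)\ge1-e^{-y}\ge\alpha y\Big(1+\frac{e-2}{e-1}(1-y)\Big)\ge\alpha y\Big(1+\frac5{12}(1-y)\Big).$$

Comparing the power series of the logarithms shows $(1-1/d)^d\le e^{-1}(1-\frac1{2d})$. By concavity,

$$f_d(y)\ge yf_d(1)\ge\alpha y\Big(1+\frac1{2(e-1)d}\Big)\ge\alpha y\Big(1+\frac5{18d}\Big).$$

Average these bounds with weights $2/5$ and $3/5$. Since $y_j\le\mu_j$, we get $f_d(y_j)\ge\alpha y_j(1+\zeta_j)$.

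Let $z_j=\sum_{l\le j}y_l$. Then $0\le1-z_j/d\le(1-z_{j-1}/d)(1-y_j/d)$, so

$$f_d(z_j)-f_d(z_{j-1})\ge(1-z_{j-1}/d)^df_d(y_j).$$

By AM–GM, $(1-z_{j-1}/d)^d\ge\prod_{l<j}(1-y_l)\ge\Pi_j$. Summing over $j$ completes the proof. ∎

### G. Proof of Lemma 3

Drop the index $i$. If $\mu\in\{0,1\}$, take $B=0$ and $Y=1+1/\epsilon$.

Otherwise write $o(y)=y/(1-y)$. For $y\in(0,1)$, put $\rho=o(y)/o(\mu)$. If $X$ is Bernoulli with mean $\mu$, weighted AM–GM gives

$$\mathbb E\rho^{X-y}=\Big(\frac\mu y\Big)^y\Big(\frac{1-\mu}{1-y}\Big)^{1-y}\le1.$$

An arm is observed independently of its outcome, so $\rho^{h_t-yn_t}$ is a supermartingale.

*Lower bound.* Let $W=\max\{1,\max_to(\mu)/o(U_t)\}$. For $\xi>1$, choose $y$ with $\rho=1/\xi$. If $W\ge\xi$, then $U_t\le y$ for some $t$, and so $h_t-yn_t\le-(1+1/\epsilon)$. Fact 3 gives $\Pr(W\ge\xi)\le\xi^{-1-1/\epsilon}$. Hence $\mathbb EW\le1+\epsilon$.

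Put $B=(1-\mu)((1+\epsilon)W-1)$. Since $o(\theta_t)=o(U_t)/(1+\epsilon)$, we have $\theta_t\ge\mu/(1+B)\ge\mu e^{-B}$. Also $\mathbb EB\le(1-\mu)(2\epsilon+\epsilon^2)\le(1-\mu)/(8k)$.

*Upper bound.* Take $y=(1+\epsilon)\mu/(1+\epsilon\mu)$, for which $\rho=1+\epsilon$. Let $M=\max_t(h_t-yn_t)\ge0$. Fact 3 gives $\Pr(M\ge\xi)\le(1+\epsilon)^{-\xi}$, so $\mathbb EM\le1/\ln(1+\epsilon)\le1+1/\epsilon$. With $Y=(1+\epsilon)(M+1+1/\epsilon)$,

$$\theta_t-\mu=\frac{(1+\epsilon\mu)(U_t-y)}{1+\epsilon(1-U_t)}\le\frac{Y}{n_t}.$$

Finally, $\mathbb EY\le2(1+\epsilon)(1+1/\epsilon)\le45k$. ∎

### H. Proof of Theorem 2

Fix a round and a target $v$. List the edges from the deterministic set $S_t^*$ to $v$ as $j=1,2,\dots$. Put $B_v=0$ if $w_v$ is known. Lemma 3 and Property 2, with $y_j=\mu_je^{-B_j}$, give

$$\mathbb E\Big[\theta_vf_{d_v}\Big(\sum_j\theta_j\Big)\Big]\ge\alpha w_v\sum_j\Pi_j\mu_j(1+\zeta_j)(1-\mathbb EB_v-\mathbb EB_j).$$

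Here $\mathbb EB_v+\mathbb EB_j\le3\zeta_j/4$, and $(1+\zeta_j)(1-3\zeta_j/4)\ge1$ because $\zeta_j\le1/3$. Also $\sum_j\Pi_j\mu_j=q_v(S_t^*)$. Summing over $v$ and using (10),

$$\mathbb E\,r(S_t;\boldsymbol\theta_t)\ge\alpha r_t^*-1/T.\tag{24}$$

Next we use the telescoping argument of [2]. Fix $S$, and let $\boldsymbol\theta'$ be the coordinatewise maximum of $\boldsymbol\theta$ and $\boldsymbol\mu$. Passing from $\boldsymbol\mu$ to $\boldsymbol\theta'$ increases the reward of target $v$ by

$$(\theta_v'-w_v)q_v(S)+\theta_v'\sum_j(\theta_j'-\mu_j)\prod_{l<j}(1-\mu_l)\prod_{l>j}(1-\theta_l'),$$

where $j$ now runs over the edges from $S$ to $v$. By (5) and monotonicity,

$$r(S;\boldsymbol\theta)-r(S)\le\sum_ip_i^S(\theta_i-\mu_i)_+.$$

Combine this with (24), the tower rule and Lemma 3:

$$Reg(T)\le1+\sum_i\mathbb E\sum_t\mathbb I\{i\text{ is observed in round }t\}(\theta_{t,i}-\mu_i)_+\le1+\sum_i\big(1+45k_i\ln(eT)\big).$$

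Since $\sum_ik_i\le2m$, the theorem follows. ∎

### I. Proof of Theorem 3

In both parts we draw an instance at random and bound the average regret. After the rounds described, no source is available.

*Part 1.* Give every target weight $R/|V|$. One uniformly random source has all edge means equal to $1$, and all other edge means are $0$. All sources are available for $\lfloor|L|/(4K)\rfloor$ rounds.

Until it plays the special source, the learner sees only zeros. So it has played that source by round $t$ with probability at most $Kt/|L|\le1/4$. Each round therefore has expected regret at least $(\alpha-1/4)R\ge R/4$, and there are at least $|L|/(8K)$ rounds.

*Part 2.* Give one target weight $1$. All other targets, and their edges, have mean $0$. Put

$$n=|L|,\qquad h=\lfloor n/64\rfloor,\qquad J=\big\lfloor\min\{n/(2K),\log_2(1+T/h)\}\big\rfloor.$$

Independently, each source receives each type $j\in[J]$ with probability $K/n$. It is null otherwise, which has probability at least $1/2$. Type $j$ has edge mean $p_j=2^{-j}/K$, and null sources have mean $0$.

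Phase $j$ lasts $h2^{j-1}$ rounds. During it, exactly the sources of types $1,\dots,j-1$ are unavailable. The $J$ phases fit within $T$ rounds.

Call an available source *silent* if it has shown no success. The prior, the availability constraints and the likelihood all factor over sources, so the posterior does too. For a silent source, the null type has likelihood $1$. Hence each non-null type has posterior probability at most $2K/n$.

Fix a round of phase $j$ and a type $i\ge j$.

- The expected number of selected silent sources of type $i$ is at most $2K^2/n\le K/32$.
- At most $Kh2^j$ plays precede this round. Each produces the first success of a type-$i$ source with conditional probability at most $(2K/n)p_i$. So the expected number of type-$i$ sources that have shown a success is at most $2Kh/n\le K/32$.

The learner's expected reward is thus at most $\sum_{i\ge j}p_iK/16\le2^{-j}/8$.

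The number $X$ of type-$j$ sources is binomial with mean $K$, so

$$\mathbb E\min\{X,K\}=K-\tfrac12\mathbb E|X-K|\ge K-\tfrac12\sqrt K\ge K/2.$$

For $k\le K$ we have $1-(1-p_j)^k\ge\frac34kp_j$. Hence $\mathbb Er_t^*\ge\frac38\,2^{-j}$.

Each round of phase $j$ therefore has expected regret at least $(\frac38\alpha-\frac18)2^{-j}\ge2^{-j}/10$. Every phase contributes at least $h/20$, and the total is at least $hJ/20$. ∎
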